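\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PoT}{\mathrm{PoT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\Rd}{\mathcal{R}_d}
\newcommand{\s}{\mathbf{s}}

\title{The Exact Price of Tribalism in Polynomial Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games whose players are partitioned into \emph{tribes} and care about the
costs of their own tribe. Han, Soloviev and Wang found that the resulting
\emph{Price of Tribalism} of atomic linear congestion games is $4$, already with two
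tribes. We determine it exactly for unweighted congestion games whose latencies are
polynomials with non-negative coefficients, for every maximum degree $d$, every number
$k$ of tribes and every strength $\alpha\in[0,1]$ of tribal concern. The upper bound
holds for coarse correlated equilibria, and is matched by pure equilibria of
load-balancing games. From degree two onwards, two tribes need no longer be the worst
case. For fixed $\alpha>0$ and $d\to\infty$, a fixed number $k$ of tribes multiplies
the selfish Price of Anarchy by $\bigl((1+\sqrt k)/2+o(1)\bigr)^{d/\ln d}$, and an
unrestricted number is worse than both selfishness and full altruism by a factor of
$(2+o(1))^d$. We also give exact values for weighted polynomial congestion games, where
the number of tribes is irrelevant, and for social grouping games, where two tribes
suffice.
\end{abstract}

\section{Introduction}

A driver who joins a busy road delays everybody already on it. The classical analysis
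of congestion assumes that she ignores these delays, and the literature on altruism
assumes that she counts all of them. Many users of shared infrastructure do neither.
The vehicles of a delivery company, or the jobs of one customer of a data centre, have
reason to spare each other and no reason to spare anyone else.

Han, Soloviev and Wang \cite{HSW} model this by dividing the players into tribes. Each
player acts alone, but tries to minimise the total cost of her tribe. In congestion
games with linear latencies, they find that an equilibrium can then cost four times the
optimum, compared with $5/2$ for selfish players and $3$ for altruists. Their worst
case uses only two tribes. One might conclude that tribalism costs a modest constant
factor, and that once a society is split in two, further splitting does no harm.

Do these conclusions survive when congestion grows faster than linearly? We show that
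they do not. We compute the exact Price of Tribalism for polynomial latencies with
non-negative coefficients, for any degree and any number of tribes, and we allow players
to care only partially about their tribe. With unweighted players and quadratic
latencies, three tribes are strictly worse than two. For every $k$, there are degrees at
which $k+1$ tribes are worse than $k$ by an arbitrarily large factor. If the number of
tribes is unrestricted, the gap between tribalism and either selfishness or altruism is
exponential in the degree, for any fixed positive amount of tribal concern.

The cause is visible on a single resource. A player is deterred from joining it if
members of her tribe are there, whereas its current users have little reason to leave if
they belong to different tribes. The worst resources therefore hold one cluster from the
newcomer's tribe, together with a crowd that is as fragmented as possible. With linear
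latencies, two users are enough to exploit this. At higher degrees the critical
resources have many users, and there is room for many tribes.

\section{Main results}

\subsection{Definition of partial tribalism}

Consider a finite game with players $N$, costs $c_i(\s)$ and social cost
$C(\s)=\sum_i c_i(\s)$. The profile obtained from $\s$ when player $i$ switches to
$\s_i'$ is written $(\s_i';\s_{-i})$.

\begin{definition}
Let $\tau:N\to\mathbb N$ assign a tribe to each player, and let $\alpha\in[0,1]$. In the
\emph{$(\tau,\alpha)$-tribal extension} of the game, player $i$ minimises the
\emph{subjective cost}
\[
 c_i^\tau(\s)=c_i(\s)+\alpha\sum_{i'\ne i:\ \tau(i')=\tau(i)}c_{i'}(\s).
\]
For a class of games $\mathcal G$ and $k\in\{1,2,\dots,\infty\}$, the \emph{Price of
Tribalism} $\PoT_k^\alpha(\mathcal G)$ is the supremum of $C(\s)/\min_{\s'}C(\s')$ over
all games in $\mathcal G$, all $\tau$ with at most $k$ tribes, and all pure Nash
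equilibria $\s$ of the extension.
\end{definition}

For utility-maximisation games the ratio is inverted. The model of \cite{HSW} is the
case $\alpha=1$. (They ask for exactly $k$ tribes, which is equivalent in our games, as
one can add players of cost zero.) Setting $\alpha=0$ gives the selfish Price of Anarchy
$\PoA(\mathcal G)$, and $k=1$ gives the uniformly $\alpha$-altruistic players of
\cite{CKKS}. A distribution over profiles is a \emph{coarse correlated equilibrium} of
the extension if $\mathbb E\,c_i^\tau(\s)\le\mathbb E\,c_i^\tau(\s_i';\s_{-i})$ for all
$i$ and all fixed $\s'_i$. This includes pure, mixed and correlated equilibria.

\subsection{Impact of the number of tribes}

In an atomic congestion game, a strategy is a set of resources. Each user of a resource
$e$ pays $\ell_e(x)$, where the \emph{load} $x$ is the number of its users. Routing games
are the case where strategies are paths, and load-balancing games the case where they
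are single resources, called servers. Let $\Rd$ be the class of congestion games in which
every $\ell_e$ is a polynomial of degree at most $d$ with non-negative coefficients.

A \emph{pattern} of load $x$ is a tuple $\pi=(x_1,\dots,x_k)$ of non-negative integers
with sum $x$ (an infinite sequence if $k=\infty$). It records how many users of a
resource belong to each tribe, with the tribe of a prospective newcomer listed first.
Put
\[
 a(\pi)=x_1,\qquad P(\pi)=\sum_t x_t(x_t-1),\qquad \Delta_j(x)=x^j-(x-1)^j ,
\]
and, for integers $j,x\ge1$,
\begin{equation}\label{eq:T}
 T_j(x)=(x+1)^j+\alpha\max_{\pi\text{ of load }x}
 \bigl[a(\pi)\Delta_j(x+1)-P(\pi)\Delta_j(x)\bigr].
\end{equation}
We suppress the dependence on $k$ and $\alpha$. Given $x_1$, it is best to make the other
entries as equal as possible, so at most $x+1$ patterns need to be compared.

\begin{theorem}\label{thm:main}
For every integer $d\ge1$, every $k\in\{1,2,\dots,\infty\}$ and every $\alpha\in[0,1]$,
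\[
 \PoT_k^\alpha(\Rd)=\min_{0\le\mu<1}\ \sup_{x\in\{1,2,\dots\}}\
 \frac{T_d(x)-\mu x^{d+1}}{1-\mu}.
\]
The upper bound also holds for coarse correlated equilibria. The lower bound holds for
load-balancing games with two strategies per player and latencies that are multiples of
$x^d$, and also for multi-commodity routing games.
\end{theorem}

Table~\ref{tab:values} lists the first values. The linear case has a simple form, which
interpolates between the selfish value $5/2$ and the value $4$ of \cite{HSW}.

\begin{corollary}\label{cor:linear}
For $k\ge2$ and $\alpha\in[0,1]$, we have $\PoT_k^\alpha(\mathcal R_1)=(5+3\alpha)/2$.
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{c|rr|rrr}
\toprule
$d$ & PoA & Altruistic PoA & $k=2$ & $k=3$ & $4\le k\le\infty$\\
\midrule
1 & 2.5 & 3 & 4 & 4 & 4\\
2 & 9.58 & 13 & $218/13\approx16.77$ & $97/5=19.4$ & 19.4\\
3 & 41.54 & 57.36 & 100 & 114.98 & 119.89\\
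4 & 267.64 & 391 & 559.47 & 988.79 & 988.79\\
5 & 1513.57 & 2124.21 & 4752.19 & 6450.90 & 8451.34\\
\bottomrule
\end{tabular}
\caption{On the right, $\PoT_k^1(\Rd)$, rounded to two decimals
(Appendix~\ref{app:table}). The selfish column is from \cite{ADGMS}, the altruistic
column from \cite{CKKKP,PCFM}, and the value $4$ from \cite{HSW}.}
\label{tab:values}
\end{table}

The formula also shows how much each additional tribe costs at high degrees.

\begin{theorem}\label{thm:growth}
Fix $\alpha\in(0,1]$ and let $d\to\infty$.
\begin{enumerate}
\item[(i)] Uniformly in $k\in\{1,2,\dots,\infty\}$,
\[
 \PoT_k^\alpha(\Rd)=
 \left(\frac{(1+o(1))\,d}{\ln d-\frac12\ln\min\{k,d\}}\right)^{d+1}.
\]
In particular, $\PoT^\alpha_\infty(\Rd)$ exceeds both $\PoA(\Rd)$ and $\PoT_1^1(\Rd)$ by
a factor of $(2+o(1))^d$.
\item[(ii)] For each fixed finite $k$,
\[
 \frac{\PoT_k^\alpha(\Rd)}{\PoA(\Rd)}=\left(\frac{1+\sqrt k}{2}+o(1)\right)^{d/\ln d}.
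\]
Hence $\PoT_{k+1}^\alpha(\Rd)/\PoT_k^\alpha(\Rd)$ grows faster than any polynomial in
$d$.
\end{enumerate}
\end{theorem}

For contrast, we give two simpler results on games without such a hierarchy. Let
$\mathcal W_d$ be the weighted version of $\Rd$: player $i$ has a weight $w_i>0$, loads
are total weights, and $c_i$ is $w_i$ times the sum of the latencies of her resources.

\begin{theorem}\label{thm:weighted}
For all $d,k\ge1$ and $\alpha\in[0,1]$, we have
$\PoT_k^\alpha(\mathcal W_d)=\omega^{d+1}$, where $\omega$ is the unique positive
solution of $(1+\alpha\omega)(1+\omega)^d=(1+\alpha)\omega^{d+1}$.
\end{theorem}

Finally, let $\mathcal F_m$ be the class of social grouping games with $m$ cliques
(Section~\ref{sec:grouping}). For $\alpha=1$, the tight bound $2m-1$ is attained in
\cite{HSW} with $m$ tribes. In fact two are enough.

\begin{theorem}\label{thm:grouping}
For all $m,k\ge2$ and $\alpha\in[0,1]$, we have
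$\PoT_k^\alpha(\mathcal F_m)=1+(1+\alpha)(m-1)$.
\end{theorem}

\section{Background}

The Price of Anarchy of linear congestion games was found in \cite{AAE,CK}. Aland et
al.\ \cite{ADGMS} determined it for polynomial latencies, both with and without weights.
Gairing and Schoppmann \cite{GS} showed that the unweighted bound is already tight for
load balancing, and Bil\`o and Vinci \cite{BV} extended this to general latencies.
Roughgarden \cite{Rou} isolated the \emph{smoothness} argument behind such upper bounds.

Caragiannis et al.\ \cite{CKKKP} observed that altruism can make linear congestion games
less efficient. In the parametrisation of Chen et al.\ \cite{CKKS}, the tight value is
$\PoT_1^\alpha(\mathcal R_1)=(5+4\alpha)/(2+\alpha)$. Uniform altruism acts as a toll
that depends only on the load, so it can be analysed with the linear programs of
Chandan, Paccagnan and Marden \cite{CPM}. In this way Paccagnan et al.\ \cite{PCFM}
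obtained the Price of Anarchy of marginal-cost tolls for polynomial latencies, which is
our case $k=\alpha=1$. Theorem~\ref{thm:main} therefore contains known results when
$\alpha=0$ or $k=1$. Its main content is the case $k\ge2$, $\alpha>0$, where a player's
incentives depend on who shares a resource with her, and not only on how many do.

Tribes are a special \emph{social context}. If concern may follow an arbitrary
friendship graph, linear congestion games have Price of Anarchy at most $17/3$
\cite{BCFG}. Rahn and Sch\"afer \cite{RS} proved this tight, and adapted smoothness to
social contexts. Bil\`o \cite{Bil} showed, for a broad generalisation of weighted
congestion games, that the worst cases of pure and coarse correlated equilibria agree
and can be obtained by a primal-dual method. These results do not evaluate the Price of
Tribalism.

The closest work is \cite{HSW}, which treats $d=\alpha=1$; we know of no earlier tight
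bound for two or more tribes and non-linear latencies. We use its notion of smoothness,
and its idea of colouring the edges of a tree by tribes, which in turn builds on
\cite{CKKKP}. Load-balancing instances with two kinds of layers come from \cite{GS,BV}.
Reducing a smoothness inequality to optimal load one and top degree is the plan of
\cite{ADGMS}. The main new step is to carry out this reduction in the presence of
patterns, which we do by sampling users at random.

The upper-bound proof in \cite{HSW} has a small gap. When summing over tribes, it uses
$\sum_t x_t(y_t-x_t)\le x(y-x)$, where $x=\sum_t x_t$ and $y=\sum_t y_t$. This fails for
$x_1=x_2=1$ and $y=0$. The constants stated there are nevertheless correct, as the proof
of Corollary~\ref{cor:linear} shows; we do not rely on that step.

\section{Examples}

\subsection{Atomic polynomial congestion games}

Throughout this subsection, $k$ and $\alpha$ are fixed. Consider a resource with latency
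function $z\mapsto z^j$ and $x$ users, of whom $x_t$ belong to tribe $t$. A player of
tribe $t$ who joins it raises her subjective cost by
\begin{equation}\label{eq:join}
 (x+1)^j+\alpha x_t\Delta_j(x+1),
\end{equation}
and one who leaves it lowers her subjective cost by
\begin{equation}\label{eq:leave}
 x^j+\alpha(x_t-1)\Delta_j(x).
\end{equation}
The sum of \eqref{eq:leave} over all $x$ users is $x^{j+1}+\alpha P(\pi)\Delta_j(x)$,
where $\pi=(x_t)_t$.

Both bounds need a comparison between different loads. For $j,z\ge1$, let
\[
 E_j(z)=\frac{\Delta_j(z+1)}{z^{j-1}}=\sum_{i=0}^{j-1}\Bigl(1+\frac1z\Bigr)^i,
 \qquad
 F_j(z)=\frac{\Delta_j(z)}{z^{j-1}}=\sum_{i=0}^{j-1}\Bigl(1-\frac1z\Bigr)^i ,
\]
with $0^0=1$. The sums show that $E_j(z)$ is non-increasing in $z$ and non-decreasing in
$j$, that $F_j(z)$ is non-decreasing in $z$, and that
$F_{j+1}(z)\le\frac{j+1}{j}F_j(z)$.

\begin{lemma}\label{lem:sample}
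Let $\pi$ be a pattern of load $x\ge1$. Put $A=\alpha a(\pi)/x$ and
$Q=\alpha P(\pi)/(x(x-1))$, with $Q=0$ if $x=1$. For all integers $j\ge1$ and
$1\le z\le x$,
\[
 \frac{T_j(z)}{z^j}\ge\Bigl(1+\frac1z\Bigr)^j+A\,E_j(z)-Q\,(z-1)F_j(z),
\]
with equality if $z=x$ and $\pi$ attains $T_j(x)$. Consequently $T_j(z)/z^j$ is
non-increasing in $z$.
\end{lemma}

\begin{proof}
Choose $z$ of the $x$ users uniformly at random, without replacement, and let $\pi'$ be
their pattern. Since $P$ counts ordered pairs of distinct users in the same tribe,
\[
 \alpha\,\mathbb E\,a(\pi')=Az,\qquad \alpha\,\mathbb E\,P(\pi')=Qz(z-1).
\]
The maximum in \eqref{eq:T} is at least the expected value at $\pi'$, which gives the
inequality. If $z=x$ then $\pi'=\pi$. For the last claim, take $\pi$ attaining $T_j(x)$
and note that the right-hand side is non-increasing in $z$.
\end{proof}

Write $T=T_d$ and $g(x)=T(x)-x^{d+1}$. We have $g(1)>0$, and $T(x)\le T(1)x^d$ by
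Lemma~\ref{lem:sample}. The lemma also shows that $g(x)/x^d$ is strictly decreasing. So
there is a finite \emph{critical load} $x^*\ge1$ such that, for $x\geq 1$, we have
$g(x)\ge0$ exactly when $x\le x^*$.

\begin{proof}[Proof (lower bound of Theorem~\ref{thm:main})]
For each $x\ge1$ fix a pattern $\pi_x$ attaining $T(x)$, and let
\[
 J(x)=(x+1)^d+\alpha a(\pi_x)\Delta_d(x+1),\qquad
 R(x)=x^{d+1}+\alpha P(\pi_x)\Delta_d(x).
\]
Set $J(0)=T(0)=g(0)=1$ and $R(0)=0$. Then $g=J-R$ and $R(1)=1$.

\emph{The game.} Take positive integers $z_1,\dots,z_n$, and put $z_0=1$ and
$z_{n+1}=0$. Form the rooted tree in which every node at depth $i$ has $z_i$ children.
Nodes are servers and edges are players, who may use either of their endpoints. Let
$\s$ be the profile in which everyone uses her upper endpoint, and $\s'$ the one in
which everyone uses her lower endpoint.

We assign tribes from the top down, starting with an arbitrary tribe for the edge at the
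root. The edges below a node at depth $1\le i\le n$ are split according to $\pi_{z_i}$.
The first part joins the tribe of the edge above the node, and the other parts join
distinct other tribes. This needs at most $k$ tribes.

Server $v$ has latency $\gamma_vz^d$, with $\gamma_v=1$ at the root. Suppose that a
player has upper endpoint $v$ at depth $i$ and lower endpoint $v'$, and let $L$ be the
value of \eqref{eq:leave}, with $j=d$, for her on $v$ in $\s$. Define
\[
 \gamma_{v'}=\gamma_vL/J(z_{i+1}).
\]
By moving down she would save $\gamma_vL$ and, by \eqref{eq:join}, pay
$\gamma_{v'}J(z_{i+1})$. These are equal, so $\s$ is a pure Nash equilibrium of the
extension.

To obtain a routing game, make each server a separate arc. Give each player her own
source and sink, with zero-latency arcs from the source to the tails of her two servers
and from their heads to the sink.

\emph{Its cost.} Let $M_i$ be the sum of the $\gamma_v$ at depth $i$. Summing the
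definition of $\gamma_{v'}$ over a layer gives $M_{i+1}J(z_{i+1})=M_iR(z_i)$, and hence,
by telescoping,
\begin{equation}\label{eq:balance}
 \sum_{i=1}^{n+1}M_i\,g(z_i)=M_0R(1)=1.
\end{equation}
Now $C(\s)=1+\sum_{i\ge1}M_iz_i^{d+1}$, while in $\s'$ each server other than the root
has one user. Thus
\begin{equation}\label{eq:ratio}
 \frac{C(\s)}{C(\s')}=\frac{\sum_{i=1}^{n+1}M_i\,T(z_i)}{\sum_{i=1}^{n+1}M_i}.
\end{equation}
We claim that this comes arbitrarily close to each of the following numbers, where
$p,q\ge1$:
\begin{equation}\label{eq:values}
 T(p)\quad\text{if }g(p)\ge0,\qquad\quad
 \frac{g(p)\,q^{d+1}+|g(q)|\,p^{d+1}}{g(p)+|g(q)|}\quad\text{if }g(p)>0>g(q).
\end{equation}

For the first, let $z_1=\dots=z_n=p$. Since $R(p)\le J(p)$, we have
$M_1\ge\dots\ge M_n$, and $M_{n+1}=M_nR(p)$. So the leaves carry at most a fraction
$R(p)/n$ of the weight in \eqref{eq:ratio}, and the ratio tends to $T(p)$.

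For the second, take $n_1$ layers with $z_i=q$ followed by $n_2$ layers with $z_i=p$.
Let $N_q$ and $N_p$ be the sums of $M_i$ over the two groups. The $M_i$ increase within
the first group, so $N_q\ge n_1/J(q)$. They decrease geometrically within the second, so
$M_{n+1}\to0$ as $n_2\to\infty$. Equation \eqref{eq:balance} reads
$N_p\,g(p)-N_q|g(q)|+M_{n+1}=1$. Letting $n_2\to\infty$ and then $n_1\to\infty$, we get
$N_p/N_q\to|g(q)|/g(p)$. So \eqref{eq:ratio} tends to
$(g(p)T(q)+|g(q)|T(p))/(g(p)+|g(q)|)$, which equals the second number in
\eqref{eq:values}.

\emph{Comparison with the formula.} Let $\Lambda$ be the supremum of the numbers
\eqref{eq:values}, so that $\PoT_k^\alpha(\Rd)\ge\Lambda$. It is finite, because
$p\le x^*$ and $q^{d+1}/|g(q)|$ is bounded for $q>x^*$. Put
\[
 \nu=\min_{p\ge1:\ g(p)>0}\frac{\Lambda-p^{d+1}}{g(p)},
\]
and let $p$ attain the minimum. As $\Lambda\ge T(p)$, we have $\nu\ge1$. We claim that
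$x^{d+1}+\nu g(x)\le\Lambda$ for all $x\ge1$. If $g(x)>0$, this is the definition of
$\nu$. If $g(x)=0$, it says $T(x)\le\Lambda$. If $g(x)<0$, then
\[
 g(p)\bigl(x^{d+1}+\nu g(x)\bigr)+|g(x)|\bigl(p^{d+1}+\nu g(p)\bigr)
 =g(p)x^{d+1}+|g(x)|p^{d+1}\le\bigl(g(p)+|g(x)|\bigr)\Lambda,
\]
and the claim follows since $p^{d+1}+\nu g(p)=\Lambda$. With $\mu=1-1/\nu\in[0,1)$, the
claim reads
\[
 \sup_{x\ge1}\frac{T(x)-\mu x^{d+1}}{1-\mu}\le\Lambda\le\PoT_k^\alpha(\Rd).\qedhere
\]
\end{proof}

For the upper bound we use smoothness, in the form given in \cite{RS,HSW}.

\begin{definition}
A tribal extension is \emph{$(\lambda,\mu)$-smooth} if all profiles $\s,\s'$ satisfy
\begin{equation}\label{eq:smooth}
 \sum_{i\in N}\bigl(c_i^\tau(\s_i';\s_{-i})-c_i^\tau(\s)+c_i(\s)\bigr)
 \le\lambda C(\s')+\mu C(\s).
\end{equation}
\end{definition}

If $\s$ is drawn from a coarse correlated equilibrium, the left-hand side has
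expectation at least $\mathbb E\,C(\s)$. For $\mu<1$, smoothness therefore implies
$\mathbb E\,C(\s)\le\frac{\lambda}{1-\mu}C(\s')$ for every $\s'$.

Fix $\mu\in[0,1)$. For $j\ge1$ let
\[
 U_j(x)=T_j(x)-\mu x^{j+1},\qquad \lambda_j=\sup_{x\ge1}U_j(x).
\]
Note that $\lambda_j\ge U_j(1)\ge1$. In our trees, every latency has degree exactly $d$,
and no server has more than one user in $\s'$. The next two lemmas show that neither
restriction loses anything.

\begin{lemma}\label{lem:load}
Let $j\ge1$, let $\pi$ be a pattern of load $x\ge0$, and let $y\ge0$ be an integer. If
$\lambda_j$ is finite, then
\[
 y\bigl[(x+1)^j+\alpha a(\pi)\Delta_j(x+1)\bigr]-\alpha P(\pi)\Delta_j(x)-\mu x^{j+1}
 \le\lambda_jy^{j+1}.
\]
\end{lemma}

\begin{proof}
This is clear if $y=0$, and follows from $\lambda_j\ge1$ if $x=0$. Otherwise let $A,Q$
be as in Lemma~\ref{lem:sample}, and put $r=x/y$, $u=\lfloor r\rfloor$, $v=u+1$ and
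\[
 b=A\,E_j(x)-Q\,\frac{x-1}{y}\,F_j(x),\qquad H(z)=bz^j-\mu z^{j+1}.
\]
The left-hand side of the lemma, divided by $y^{j+1}$, equals $((x+1)/y)^j+H(r)$. Since
$x+1\le vy$, it is enough to prove
\begin{equation}\label{eq:goal}
 v^j+H(r)\le\lambda_j .
\end{equation}

An integer $z$ with $1\le z\le\lceil r\rceil$ satisfies $z\le x$ and $z-1\le(x-1)/y$.
Hence $A\,E_j(z)-Q(z-1)F_j(z)\ge b$, and Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:round}
 (z+1)^j+H(z)\le\lambda_j .
\end{equation}
This also holds for $z=0$. If $H(r)\le H(u)$, then \eqref{eq:round} at $z=u$ proves
\eqref{eq:goal}.

Suppose instead that $H(r)>H(u)$. Then $r>u$, so $v=\lceil r\rceil$. Moreover, the
derivative $H'(z)=z^{j-1}(jb-(j+1)\mu z)$ is positive somewhere in $(u,r)$, so
$jb\ge(j+1)\mu u$. For real $z\in[u,v]$ it follows that
$H'(z)\ge-(j+1)v^{j-1}(z-u)$. Integrating from $r$ to $v$,
\[
 H(r)-H(v)\le\frac{j+1}{2}\,v^{j-1}\le jv^{j-1}\le(v+1)^j-v^j .
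\]
Now \eqref{eq:round} at $z=v$ proves \eqref{eq:goal}.
\end{proof}

Comparing degrees takes some care, because $T_j(x)$ need not increase with $j$ when $k$
is finite. We may have to lower the load as we raise the degree.

\begin{lemma}\label{lem:degree}
For all $j\ge1$, we have $\lambda_j\le\lambda_{j+1}$.
\end{lemma}

\begin{proof}
Let $x\ge1$ have $U_j(x)>0$. It suffices to find $z\ge1$ with $U_{j+1}(z)\ge U_j(x)$.
Let $\pi$ attain $T_j(x)$, and write $a=a(\pi)$ and $P=P(\pi)$, so that
\[
 U_j(x)=(1+\alpha a)(x+1)^j-\alpha ax^j-\alpha P\bigl(x^j-(x-1)^j\bigr)-\mu x^{j+1}.
\]

\emph{Case 1: $x^j\ge2(x-1)^j$.} Positivity of $U_j(x)$ gives
$(1+\alpha a)(x+1)^j>\alpha P(x-1)^j$. Using the same pattern in degree $j+1$, we obtain
\[
 U_{j+1}(x)\ge x\,U_j(x)+(1+\alpha a)(x+1)^j-\alpha P(x-1)^j\ge U_j(x).
\]

\emph{Case 2: $x^j<2(x-1)^j$.} Then $x\ge3$. Let $c=\lceil(x-1)/(j+1)\rceil$ and
$z=x-c$, so that $z-1=\lfloor j(x-1)/(j+1)\rfloor\ge1$. We have
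\[
 (z-1)F_{j+1}(z)\le\frac{j}{j+1}(x-1)F_{j+1}(x)\le(x-1)F_j(x).
\]
Also $E_{j+1}(z)\ge E_j(x)$, $(1+1/z)^{j+1}\ge(1+1/x)^j$ and $\mu z\le\mu x$. By
Lemma~\ref{lem:sample},
\[
 U_{j+1}(z)/z^{j+1}\ge U_j(x)/x^j>0 .
\]
It remains to check that $z^{j+1}\ge x^j$, that is, $(1+c/z)^j\le z$.

If $c=1$, then $(1+c/z)^j=(x/(x-1))^j<2\le z$. If $c\ge2$, then $x\ge(c-1)(j+1)+2$, so
$z\ge(c-1)j+1\ge j+1$. Furthermore $c/z\le c/((c-1)j+1)\le2/(j+1)$, the last step being
equivalent to $(c-2)(j-1)\ge0$. The function $\xi\mapsto\ln(1+1/\xi)$ is convex and
$1,\dots,j$ have mean $(j+1)/2$, so
\[
 \Bigl(1+\frac cz\Bigr)^j\le\Bigl(1+\frac2{j+1}\Bigr)^j
 \le\prod_{i=1}^j\Bigl(1+\frac1i\Bigr)=j+1\le z.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
If $\lambda_d$ is finite, every $(\tau,\alpha)$-tribal extension of a game in $\Rd$ with
at most $k$ tribes is $(\lambda_d,\mu)$-smooth.
\end{lemma}

\begin{proof}
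Both sides of \eqref{eq:smooth} are sums over resources and are linear in the latencies.
So it suffices to treat one resource with latency $z^j$, where $0\le j\le d$. Let tribe
$t$ have $x_t$ users on it in $\s$ and $y_t$ in $\s'$, with totals $x$ and $y$. We must
bound its contribution to the left-hand side by $\lambda_dy^{j+1}+\mu x^{j+1}$. For
$j=0$ the contribution is $y$, which suffices.

Let $j\ge1$. Charge \eqref{eq:join} to each player who uses the resource in $\s'$, and
credit \eqref{eq:leave} to each player who uses it in $\s$. This is exact except for
players who use it in both profiles. For them the true change is zero, and the charge is
at least the credit since $\Delta_j(x+1)\ge\Delta_j(x)$. The terms $c_i(\s)$ add
$x^{j+1}$. Number the tribes so that $x_1$ is largest, and let $\pi=(x_t)_t$. The
contribution is then at most
\[
 \sum_ty_t\bigl[(x+1)^j+\alpha x_t\Delta_j(x+1)\bigr]-\alpha P(\pi)\Delta_j(x)
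 \le y\bigl[(x+1)^j+\alpha a(\pi)\Delta_j(x+1)\bigr]-\alpha P(\pi)\Delta_j(x).
\]
By Lemmas~\ref{lem:load} and~\ref{lem:degree}, this is at most
$\lambda_dy^{j+1}+\mu x^{j+1}$.
\end{proof}

\begin{proof}[Proof (upper bound of Theorem~\ref{thm:main})]
By Lemma~\ref{lem:smooth}, for every $\mu\in[0,1)$, all coarse correlated equilibria
cost at most $\lambda_d/(1-\mu)$ times the optimum. The proof of the lower bound gave a
$\mu$ for which this quantity is at most $\Lambda\le\PoT_k^\alpha(\Rd)$. So the minimum
over $\mu$ is attained, and equals both $\Lambda$ and $\PoT_k^\alpha(\Rd)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Since $a-a(a-1)\le1$, we have $T_1(x)\le x+1+\alpha$, with equality at $x=1,2$ when
$k\ge2$. Taking $\mu=1/3$ gives $\lambda_1=5/3+\alpha$ and the upper bound
$(5+3\alpha)/2$. We have $g(1)=1+\alpha$ and $g(2)=\alpha-1$. So the bound is matched in
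\eqref{eq:values} by $(p,q)=(1,2)$ if $\alpha<1$, and by $T(2)=4$ if $\alpha=1$.
\end{proof}

Theorem~\ref{thm:growth} follows by locating the critical load $x^*$; see
Appendix~\ref{app:growth}. For fixed $k$, the calculation places a fraction $1/\sqrt k$
of the users of a critical server in the newcomer's tribe, which is where the square
root comes from.

\subsection{Weighted congestion games}

With weights, one heavy player can stand in for a whole crowd. She deters newcomers from
her tribe, and has no tribe-mate on her own resource whom she could help by leaving.
This is why one tribe is enough. The argument below interpolates between the selfish
bound of \cite{ADGMS} at $\alpha=0$ and the constant $(2^{1/(d+1)}-1)^{-(d+1)}$ at
$\alpha=1$. The latter, and the inequality behind it, are known from greedy online load
balancing \cite{Car,BV}.

For $j\ge0$ define
\[
 f_j(X,Y)=(Y+\alpha X)(X+Y)^j-\alpha X^{j+1},\qquad
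 \varphi_j(u)=f_j\bigl(u^{1/(j+1)},1\bigr).
\]
The polynomial $f_j$ is homogeneous of degree $j+1$, has non-negative coefficients and
is divisible by $Y$. So $\varphi_d$ is a non-negative combination of the powers
$u^{i/(d+1)}$ with $0\le i\le d$, and $\varphi_d(0)=1$. In particular it is concave and
increasing, and $\varphi_d(u)/u$ decreases strictly from $\infty$ to $0$. Its unique
positive fixed point is $\omega^{d+1}$.

\begin{proof}[Proof (upper bound of Theorem~\ref{thm:weighted})]
Consider a resource with latency $z^j$ and loads $X$ in $\s$ and $Y$ in $\s'$. Its
contribution to the $i$th summand of \eqref{eq:smooth} is at most zero if $\s_i'$ avoids
it. Otherwise it is at most
\[
 w_i(X+w_i)^j+\alpha X\bigl((X+w_i)^j-X^j\bigr)=f_j(X,w_i).
\]
As $f_j(X,\cdot)$ is superadditive, the total is at most $f_j(X,Y)$.

We have $\varphi_j(u)=(1-\alpha)K^{j/(j+1)}+\alpha(K-u)$, where
$K=(1+u^{1/(j+1)})^{j+1}$ is at least $1$ and non-decreasing in $j$. Hence
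$\varphi_j\le\varphi_d$ for $j\le d$. Let $\lambda+\mu u$ be the tangent to $\varphi_d$
at $\omega^{d+1}$. Concavity gives $f_j(X,Y)\le\lambda Y^{j+1}+\mu X^{j+1}$, so the
extension is $(\lambda,\mu)$-smooth. Finally, $\lambda\ge1$ and
$\lambda+\mu\omega^{d+1}=\omega^{d+1}$, so $\mu<1$ and
$\lambda/(1-\mu)=\omega^{d+1}$.
\end{proof}

\begin{proof}[Proof (lower bound)]
Take players $1,\dots,n$ in one tribe. Player $i$ has weight $\omega^i$ and chooses
between servers $i$ and $i+1$. Server $i\le n$ has latency $\omega^{-(d+1)i}z^d$, and
server $n+1$ is a copy of server $n$. When each player $i$ uses server $i$, everyone has
cost $1$. A move by a player $i<n$ changes her subjective cost by
$\omega^{-(d+1)}f_d(\omega,1)-1=0$, and player $n$ is also indifferent. So this is an
equilibrium of cost $n$. Moving everybody gives cost $(n-1)\omega^{-(d+1)}+1$. Now let
$n\to\infty$.
\end{proof}

\subsection{Social grouping games}\label{sec:grouping}

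In a game of $\mathcal F_m$, each player picks one of $m$ cliques, and player $i$
receives utility $u_{ji}\ge0$ from every other player $j$ in her clique. Let $W(\s)$ be
the sum of the utilities. The optimum $W^*=\sum_{i\ne j}u_{ji}$ puts everybody together.

\begin{proof}[Proof (upper bound of Theorem~\ref{thm:grouping})]
This is the argument of \cite{HSW} with $\alpha$ inserted. At an equilibrium $\s$, for
each player $i$ and clique $c\ne\s_i$,
\[
 \sum_{j\ne i:\ \s_j=\s_i}(u_{ji}+\alpha u_{ij})\ge\sum_{j:\ \s_j=c}u_{ji},
\]
since the left side bounds her subjective loss from above and the right side bounds her
subjective gain from below. Summing over $i$ and $c$ gives
$(m-1)(1+\alpha)W(\s)\ge W^*-W(\s)$.
\end{proof}

\begin{proof}[Proof (lower bound)]
Put two red players $r_c,r_c'$ and two blue players $b_c,b_c'$ in each clique $c$.
Utilities are symmetric. The pairs $\{r_c,r_c'\}$ and $\{b_c,b_c'\}$ have value $1$. For
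$c\ne e$, the pairs $\{r_c,b_e\}$ and $\{r_c',b_e'\}$ have value $1+\alpha$. All other
pairs have value $0$. A player who moves gives up a friendship of value $1$ within her
tribe and gains one of value $1+\alpha$ outside it, so she is indifferent. Each player
has utility $1$ in this equilibrium, and $1+(1+\alpha)(m-1)$ at the optimum.
\end{proof}

In particular, contrary to a remark in \cite{HSW}, tribes beyond the second do not
worsen these games when the number of cliques is held fixed.

\section{Conclusions}

We have determined the Price of Tribalism of congestion games with non-negative
polynomial latencies as a function of the degree, the number of tribes and the strength
of tribal concern. For unweighted players, the linear case hides two effects that appear
at high degrees: every additional tribe does harm, and unrestricted tribalism is
exponentially worse than either selfishness or altruism.

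Our lower bounds give different players different strategy sets, and allow tribes to be
arbitrarily large. It remains open whether the same values are reached in networks with
a single source and sink, and what the exact value is when the size of each tribe is
bounded. It would also be interesting to know how the cost of the best equilibrium
depends on the number of tribes.

\appendix

\section{Missing proofs}

\subsection{About large degrees}\label{app:growth}

\begin{lemma}\label{lem:sandwich}
For all $d$, $k$ and $\alpha\in[0,1]$, the critical load satisfies
$(x^*)^{d+1}\le\PoT_k^\alpha(\Rd)\le(x^*+2)^{d+2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:values}, the Price of Tribalism is at least $T(x^*)\ge(x^*)^{d+1}$. For the
upper bound, take $\mu=(x^*+1)/(x^*+2)$ in Theorem~\ref{thm:main}. If $x\ge x^*+2$, then
Lemma~\ref{lem:sample} and $g(x^*+1)<0$ give $T(x)/x^d<x^*+1\le\mu x$, so $U_d(x)<0$. If
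$x\le x^*+1$, then
$U_d(x)\le(x+1)^d+x\Delta_d(x+1)\le(x+1)^{d+1}\le(x^*+2)^{d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $\rho(x)=(1+1/x)^d$ and $\sigma(x)=1-(1-1/x)^d$, so that
$1-1/\rho(x)\le\sigma(x)\le1$. For a pattern $\pi$ of load $x$, write $a=a(\pi)$,
$P=P(\pi)$ and $S=\sum_tx_t^2=P+x$. Then
$T(x)/x^d=\max_\pi[(1+\alpha a)\rho(x)-\alpha a-\alpha\sigma(x)P]$, and therefore
\begin{equation}\label{eq:threshold}
 x\le x^*\iff\rho(x)\ge\theta(x),\qquad\text{where}\quad
 \theta(x)=\min_\pi\frac{x+\alpha a+\alpha\sigma(x)P}{1+\alpha a}.
\end{equation}
For selfish players, $\theta(x)=x$. Their critical load is $\lfloor\Phi\rfloor$, where
$\Phi=(1+o(1))d/\ln d$ solves $\rho(\Phi)=\Phi$. By Lemma~\ref{lem:sandwich},
\begin{equation}\label{eq:selfish}
 \ln\PoA(\Rd)=(d+1)\ln\Phi+O(\ln d).
\end{equation}
From now on $\alpha>0$ is fixed, and we consider only loads with
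$d/(2\ln d)\le x\le3d/\ln d$. Uniformly in this range, $\ln\rho(x)=(1+o(1))d/x$ and
$\sigma(x)=1-o(1)$.

(i) Let $\kappa=\min\{k,x\}$. We claim that
\begin{equation}\label{eq:theta}
 \frac{\alpha\sigma(x)}{2}\cdot\frac{x}{\sqrt\kappa}\le\theta(x)
 \le\frac7\alpha\cdot\frac{x}{\sqrt\kappa}.
\end{equation}
In \eqref{eq:threshold}, the numerator is at least $\alpha\sigma(x)S$ and the denominator
is at most $2\sqrt S$. Since $S\ge x^2/\kappa$, the lower bound follows. For the upper
bound, take $a=\lceil x/\sqrt\kappa\rceil\le2x/\sqrt\kappa$, and spread the remaining
users, if any, evenly over $\kappa-1$ tribes. Each of these receives at most
$\lceil x/\kappa\rceil\le2x/\kappa$ users, so $S\le6x^2/\kappa$. Hence
$\theta(x)\le(S+a)/(\alpha a)\le7x/(\alpha\sqrt\kappa)$.

Put $D=\ln d-\frac12\ln\min\{k,d\}$, which lies in $[\frac12\ln d,\ln d]$. By
\eqref{eq:theta}, $\ln\theta(x)=D+O(\ln\ln d)$ uniformly in $k$. For fixed
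$\varepsilon\in(0,1/4)$ and large $d$, the test \eqref{eq:threshold} therefore succeeds
at $\lfloor(1-\varepsilon)d/D\rfloor$ and fails at $\lceil(1+\varepsilon)d/D\rceil$. So
$x^*=(1+o(1))d/D$, and Lemma~\ref{lem:sandwich} gives the formula. The factor
$(2+o(1))^d$ follows by comparing $k=\infty$ with $k=1$ and with \eqref{eq:selfish}.

(ii) Let $\beta=2/(1+\sqrt k)$. We first show that $\theta(x)=(\beta+o(1))x$. Every
pattern satisfies $S\ge\beta ax$. This is an equality for $k=1$, and for $k\ge2$,
\[
 S-\beta ax\ge a^2+\frac{(x-a)^2}{k-1}-\beta ax=\frac{(\sqrt k\,a-x)^2}{k-1}\ge0 .
\]
If $a\ge\sqrt x$, the quotient in \eqref{eq:threshold} is at least
$(1-o(1))S/a\ge(\beta-o(1))x$. If $a<\sqrt x$, it is at least
$\alpha\sigma(x)x^2/(k(1+\sqrt x))$, which exceeds $x$ for large $d$. Conversely, taking
$a=\lceil x/\sqrt k\rceil$ and the other entries as equal as possible gives the quotient
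$(\beta+o(1))x$.

Now let $h(x)=\ln(\rho(x)/x)$, so that $h(\Phi)=0$. By (i), both $x^*$ and $\Phi$ are
$(1+o(1))d/\ln d$. For real $x$ of this size,
\[
 x\,h'(x)=-\frac{d}{x+1}-1=-(1+o(1))\ln d .
\]
In particular $h(x^*)-h(x^*+1)=o(1)$. Applying \eqref{eq:threshold} at $x^*$ and
$x^*+1$ then gives $h(x^*)=\ln\beta+o(1)$. By the mean value theorem in the variable
$\ln x$,
\[
 \ln\frac{x^*}{\Phi}=\frac{\ln(1/\beta)+o(1)}{\ln d}.
\]
Lemma~\ref{lem:sandwich} gives $\ln\PoT_k^\alpha(\Rd)=(d+1)\ln x^*+O(\ln d)$.
Subtracting \eqref{eq:selfish} completes the proof.
\end{proof}

\subsection{About small degrees}\label{app:table}

The data below certify the new entries of Table~\ref{tab:values}, where $\alpha=1$. Each
row lists $T(1),T(2),\dots$ up to the first load with $T(x)\le\mu x^{d+1}$. By
Lemma~\ref{lem:sample}, all larger loads also have $U_d(x)\le0$. The entries in bold
maximise $U_d$ for the given $\mu$, and substituting their loads into \eqref{eq:values}
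gives the matching lower bound. Omitted values of $k$ follow by monotonicity in $k$.

\begin{center}
\small
\begin{tabular}{cclll}
\toprule
$d$ & $k$ & $T(1),T(2),\dots$ & $\mu$ & $\PoT_k^1(\Rd)$\\
\midrule
2 & 2 & $7,\mathbf{14},\mathbf{20},15$ & $6/19$ & $218/13$\\
  & 3 & $7,\mathbf{14},\mathbf{23},29$ & $9/19$ & $97/5$\\
  & $\infty$ & $7,\mathbf{14},\mathbf{23},34,47$ & $9/19$ & $97/5$\\
\midrule
3 & 2 & $15,51,\mathbf{100},99,1,-368$ & $0$ & $100$\\
  & 3 & $15,51,\mathbf{101},\mathbf{173},154$ & $72/175$ & $11843/103$\\
  & 4 & $15,51,\mathbf{101},\mathbf{186},276$ & $17/35$ & $1079/9$\\
  & $\infty$ & $15,51,\mathbf{101},\mathbf{186},307,470$ & $17/35$ & $1079/9$\\
\midrule
4 & 2 & $31,181,\mathbf{476},\mathbf{682},357$ & $206/781$ & $321698/575$\\
  & 3 & $31,181,\mathbf{476},\mathbf{1013},1162$ & $537/781$ & $241265/244$\\
  & $\infty$ & $31,181,\mathbf{476},\mathbf{1013},1967$ & $537/781$ & $241265/244$\\
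\midrule
5 & 2 & $63,603,2164,\mathbf{4742},\mathbf{4921},-11912$ & $179/11529$
      & $26968667/5675$\\
  & 3 & $63,603,2164,\mathbf{5765},\mathbf{9123},6963$ & $3358/11529$
      & $52710317/8171$\\
  & 4 & $63,603,2164,\mathbf{5765},\mathbf{12876},16265$ & $7111/11529$
      & $37338029/4418$\\
  & $\infty$ & $63,603,2164,\mathbf{5765},\mathbf{12876},25838$ & $7111/11529$
      & $37338029/4418$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
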